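\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xL}{x_{\mathtt{L}}}
\newcommand{\xR}{x_{\mathtt{R}}}
\newcommand{\Cbox}{C_{\mathrm{box}}}
\newcommand{\Cobj}{C_{\mathrm{obj}}}

\title{A Short Convergence Proof for Quadrature Penalty Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Neuenhofen's convergence theorem for quadrature penalty methods in optimal control. The theorem bounds the optimality gap, the equality residual, and the violation of bound constraints between sampling points. The first two bounds are read off from one inequality. For the third, we fold a polynomial of any degree into a single sinusoid plus a constant, for which the bound is evident. The only tool in this step is the sum of the roots of unity. The proof covers every sampling degree $m$ that is at least the polynomial degree $p$, and it removes a factor $\sqrt p$ from the original estimate when $m\ge 2p$.
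\end{abstract}

\section{Introduction}

A quadrature penalty method approximates an optimal control problem with piecewise polynomials. It moves the equality constraints into a quadratic penalty, which is evaluated by quadrature, and it imposes the bound constraints at finitely many sampling points. The main theorem of Neuenhofen's thesis \cite[Thm.~12-3.1]{Neu} gives convergence rates for this method. Our subject is a simpler proof of that theorem.

\subsection{Literature Review}

The convergence analysis in \cite{Neu} builds on work by Neuenhofen and Kerrigan \cite{NK} on a penalty-barrier method. It passes through ten auxiliary statements, which form two groups. The first group compares the numerical minimizer with an approximation of the exact one. The second bounds the overshoot of a polynomial between Chebyshev-Gauss-Lobatto (CGL) points. There, the orthogonality of the discrete cosine transform bounds the Chebyshev coefficients, the Cauchy-Schwarz inequality and a sum of fourth powers bound the curvature, and a comparison with parabolas bounds the overshoot.

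Overshoot has a long history in approximation theory. For $m>p$, the maximum modulus on $[-1,1]$ of a polynomial of degree $p$ is at most $1/\cos\frac{\pi p}{2m}$ times its maximum modulus at the $m+1$ CGL points. This secant bound goes back to Bernstein \cite{Ber} and to Ehlich and Zeller \cite{EZ}. It is usually derived from M.~Riesz's lemma on the decay of a trigonometric polynomial near its maximum, or from an inequality of Bernstein-Szeg\H{o} type. These in turn need a count of zeros, an interpolation formula for the derivative, or the maximum principle; see \cite{Dub,QZ}. The secant bound says nothing for $m=p$, a case that the theorem in \cite{Neu} includes. The elementary kernel estimates in \cite{JPZ,PB} give the factor $(1-p/m)^{-1/2}$. This is only of first order in $p/m$, whereas the theorem needs second order.

\subsection{Contributions}

We replace the second group of arguments with an averaging step, called folding below. It needs no transform, no coefficient bounds, no derivatives and no count of zeros. When $m/p\ge2$ is an integer, it yields exactly the classical secant bound, so we claim no novelty for that inequality. The ingredients are classical too. Our weights are translates of the Fej\'er kernel, as in Jackson's interpolation \cite[Ch.~X, \S6]{Zyg}, and this kernel also appears in proofs of Bernstein's inequality \cite[Sect.~4]{QZ}. We do not know of an earlier proof that uses them to reduce the overshoot problem to one sinusoid.

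For the first group we keep the comparison idea of \cite{Neu,NK}. Here the gain is one of economy: the triangle inequality in $L^2$ and one chain of inequalities do the work of seven statements. No cited result is used in the proofs.

\subsection{Notation}

\paragraph{Optimal Control Problem}
Candidates are pairs $x=(y,u):[0,T]\to\R^{n_y}\times\R^{n_u}$ in $\cX=W^{1,2}\times L^\infty$, with the norm $\|x\|_\cX=\|\dot y\|_{L^2}+\operatorname{ess\,sup}_t\|x(t)\|_\infty$. For given functions $M,b,f_1,f_2$ we abbreviate
\[
M[x]=M\big(y(0),y(T)\big),\qquad b[x]=b\big(y(0),y(T)\big),\qquad
f[x](t)=\begin{bmatrix}f_1(x(t),t)-\dot y(t)\\ f_2(x(t),t)\end{bmatrix}.
\]
We fix a local minimizer $x^\star=(y^\star,u^\star)$ of
\[
\min_{x\in\cX}\ M[x]\quad\text{subject to}\quad b[x]=0,\qquad f[x]=0\ \text{ a.e.},\qquad \xL\le x\le\xR\ \text{ on }[0,T].
\]
The residual of the equality constraints is $r(x)=\big(\|f[x]\|_{L^2}^2+\|b[x]\|_2^2\big)^{1/2}$.

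\paragraph{Feasible Candidates}
Divide $[0,T]$ into closed intervals $I_1,\dots,I_N$ of maximal length $h$. The space $\cX_{h,p}$ consists of the pairs $(y,u)$ with $y$ continuous such that, on each $I_i$, $y$ and $u$ are polynomials of degree at most $p$ and $p-1$, respectively. The sampling points of $I_i$ are the images of the CGL points $\cos(j\pi/m)$, $j=0,\dots,m$, under the affine map of $[-1,1]$ onto $I_i$. The set $\cB_{h,p}$ consists of those $x\in\cX_{h,p}$ that satisfy $\xL\le x\le\xR$ at the sampling points of every $I_i$. As in \cite[Sect.~14-1]{Neu}, bounds are read interval by interval: at an endpoint of $I_i$, they refer to the polynomial pieces on $I_i$.

\paragraph{Suitable Minimizer}
Let $Q_{h,q}(x)$ be a quadrature approximation of $\|f[x]\|_{L^2}^2$, and let $\omega>0$. The method minimizes
\[
J_h(x)=M[x]+\frac{Q_{h,q}(x)+\|b[x]\|_2^2}{2\omega}\qquad\text{over }x\in\cB_{h,p}.
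\]
A local minimizer $x_h^\star$ is \emph{suitable} if $J_h(x_h^\star)\le J_h(\hat x_h)$, where $\hat x_h$ is the approximation in (P.1) below. Its accuracy is measured by
\[
\delta=\max\big\{0,\,M[x_h^\star]-M[x^\star]\big\},\qquad \rho=r(x_h^\star),
\]
and by the least $\gamma\ge0$ such that $\xL-\gamma\le x_h^\star\le\xR+\gamma$ holds componentwise on $[0,T]$.

\subsection{Prerequisites}

We take over the three prerequisites of \cite[Sect.~12-2]{Neu}. There are positive constants $h_0,\eta,\ell,C_\eta,C_\ell$ such that the following hold for all $h\le h_0$.
\begin{description}
\item[(P.1) Approximability.] Some $\hat x_h=(\hat y_h,\hat u_h)\in\cB_{h,p}$ satisfies $\|\hat x_h-x^\star\|_\cX\le C_\eta h^\eta$.
\item[(P.2) Shape of the bounds.] Both $\xL$ and $\xR$ lie in $\cX_{h,p}$.
\item[(P.3) Order of the quadrature.] $\big|\,\|f[x]\|_{L^2}^2-Q_{h,q}(x)\big|\le C_\ell h^\ell$ for all $x\in\cX_{h,p}$.
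\end{description}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose that \textup{(P.1)--(P.3)} and the assumptions \textup{(A.1)--(A.3)} of Section~\ref{sec:assumptions} hold, and let $m\ge p\ge1$. For all sufficiently small $h$ and all $\omega>0$, every suitable minimizer satisfies
\begin{align*}
\delta&\in\cO\big(h^{\eta\lambda}+h^{\min\{2\eta\lambda,\,\ell\}}/\omega\big),\\
\rho&\in\cO\big(\sqrt\omega+h^{\min\{\eta\lambda,\,\ell/2\}}\big),\\
\gamma&\in\cO\big(\sqrt p\,(p/m)^2\big).
\end{align*}
The implied constants and the threshold for $h$ depend only on $T,n_y,n_u,M[x^\star]$ and the constants in the hypotheses. Explicitly,
\begin{equation}\label{eqn:gamma}
\gamma\le\frac{\Cbox\sqrt p}{\lfloor m/p\rfloor^2},
\end{equation}
and the factor $\sqrt p$ can be omitted if $m\ge2p$.
\end{theorem}
\noindent\underline{Proof:} see Section~\ref{sec:proof:main}.

\begin{remark}
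The proof in \cite{Neu} takes $m$ to be a multiple of $p$ and gives $\gamma\le\frac{\pi^2}{8}\Cbox\sqrt p\,(p/m)^2$ \cite[Thm.~14-1.1]{Neu}. The bound \eqref{eqn:gamma} implies this, including the constant. For $m<p$, a nonzero polynomial of degree $p$ can vanish at all sampling points, so its samples do not control it.
\end{remark}

\section{All Assumptions}\label{sec:assumptions}

The assumptions are those of \cite[Ch.~13]{Neu}.
\begin{description}
\item[(A.1) Bounded box.] There is $\Cbox>0$ with $\|\xR(t)-\xL(t)\|_\infty\le\Cbox$ for all $t\in[0,T]$.
\item[(A.2) Objective bounded below.] There is $\Cobj\in\R$ such that $M[x]\ge\Cobj$ whenever $y(0)$ and $y(T)$ satisfy their bound constraints.
\item[(A.3) Local H\"older continuity.] Put $z^\star=(y^\star(0),y^\star(T))$ and $F=(f_1,f_2)$. There are $\lambda\in(0,1]$ and $C_\lambda,\epsilon>0$ such that
\[
|M(z)-M(z^\star)|\le C_\lambda\|z-z^\star\|_2^\lambda,\qquad
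\|b(z)-b(z^\star)\|_2\le C_\lambda\|z-z^\star\|_2^\lambda
\]
whenever $\|z-z^\star\|_2\le\epsilon$, and
\[
\|F(\zeta,t)-F(x^\star(t),t)\|_2\le C_\lambda\|\zeta-x^\star(t)\|_2^\lambda
\]
whenever $t\in[0,T]$ and $\|\zeta-x^\star(t)\|_2\le\epsilon$.
\end{description}

\section{Convergence Analysis}

Theorem~\ref{thm:main} rests on two independent statements.

\subsection{Convergence of \texorpdfstring{$\gamma$}{gamma}}

\begin{theorem}\label{thm:overshoot}
Let $m\ge p\ge1$ and $k=\lfloor m/p\rfloor$. Let $\psi$ be a real polynomial of degree at most $p$ with $|\psi(\cos(j\pi/m))|\le1$ for $j=0,\dots,m$. Then, on $[-1,1]$,
\[
|\psi|\le\frac1{\cos\frac{\pi}{2k}}\le1+\frac2{k^2}\quad\text{if }k\ge2,
\qquad\qquad
|\psi|\le2\sqrt p\quad\text{if }k=1.
\]
\end{theorem}
\noindent\underline{Proof:} see Section~\ref{sec:proof:overshoot}.

\subsection{Convergence of \texorpdfstring{$\delta$ and $\rho$}{delta and rho}}

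\begin{theorem}\label{thm:compare}
Assume \textup{(P.1)}, \textup{(P.3)} and \textup{(A.3)}, and put
\[
d=\sqrt{2n_y+n_u}\;C_\eta h^\eta,\qquad K=1+(1+\sqrt T)\,C_\lambda,\qquad E=K^2d^{2\lambda}+2C_\ell h^\ell .
\]
If $h\le h_0$ and $d\le\min\{1,\epsilon\}$, then every suitable minimizer satisfies
\begin{equation}\label{eqn:compare}
2\omega\,M[x_h^\star]+\rho^2\le2\omega\big(M[x^\star]+C_\lambda d^\lambda\big)+E.
\end{equation}
\end{theorem}
\noindent\underline{Proof:} see Section~\ref{sec:proof:compare}.

\section{Proofs of all Theorems}

\subsection{Proof of Main Theorem~\ref{thm:main}}\label{sec:proof:main}

\paragraph{Convergence Order of $\delta$ and $\rho$}
Let $h\le\min\{1,h_0\}$ be so small that $d\le\min\{1,\epsilon\}$. Dropping $\rho^2$ from \eqref{eqn:compare} gives
\[
\delta\le C_\lambda d^\lambda+\frac{E}{2\omega}.
\]
Since $0$ and $T$ are sampling points, (A.2) gives $M[x_h^\star]\ge\Cobj$. Hence \eqref{eqn:compare} also yields
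\[
\rho^2\le2\omega\big(M[x^\star]-\Cobj+C_\lambda\big)+E.
\]
These are the asserted rates, because $d^\lambda\in\cO(h^{\eta\lambda})$ and $E\in\cO(h^{\min\{2\eta\lambda,\ell\}})$.

\paragraph{Convergence Order of $\gamma$}
Identify a mesh interval with $[-1,1]$, and let $\phi$ be any component of $x_h^\star-\xL$ or of $\xR-x_h^\star$ on it. By (P.2), $\phi$ is a polynomial of degree at most $p$. By (A.1) and $x_h^\star\in\cB_{h,p}$, its values at the sampling points lie in $[0,\Cbox]$. Theorem~\ref{thm:overshoot} therefore applies to $\psi=2\phi/\Cbox-1$. It gives $\phi\ge-\Cbox/k^2$ if $k\ge2$, and $\phi\ge-\Cbox\sqrt p$ if $k=1$. This proves \eqref{eqn:gamma} and its improvement for $m\ge2p$. The rate follows from $k\ge m/(2p)$. \qed

\subsection{Proof of Theorem~\ref{thm:overshoot}}\label{sec:proof:overshoot}

\paragraph{Strategy of the Proof}
We average translates of $\psi$, written in an angular variable. The weights are chosen so that the average keeps one prescribed value of $\psi$, stays bounded by $1$ on the grid, and has only one nonzero frequency.

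\paragraph{Folding}
For a trigonometric polynomial $v(\xi)=\sum_\nu c_\nu e^{\ii\nu\xi}$, summing the powers of the $n$-th roots of unity gives
\begin{equation}\label{eqn:fold}
(S_nv)(\xi):=\sum_{j=0}^{n-1}v\Big(\xi+\frac{2\pi j}{n}\Big)=n\sum_{\nu\in n\Z}c_\nu e^{\ii\nu\xi}.
\end{equation}
Put $g(\xi)=\psi(\cos k\xi)$. This is a real, even trigonometric polynomial of degree at most $kp\le m$, and $|g|\le1$ on the grid $G=\frac{\pi}{km}\Z$. It suffices to bound $|g(\xi_0)|$ for an arbitrary $\xi_0\in\R$.

\paragraph{The Case $k\ge2$}
The weight
\[
w(\xi)=\bigg|\frac1m\sum_{\nu=0}^{m-1}e^{\ii\nu(\xi-\xi_0)}\bigg|^2\ge0
\]
has degree less than $m$. It equals $1$ at $\xi_0$ and vanishes at $\xi_0+2\pi j/m$ for $0<j<m$. By \eqref{eqn:fold}, $S_mw$ is constant, and evaluation at $\xi_0$ shows $S_mw=1$. Thus the value of $s:=S_m(wg)$ at any $\xi$ is a convex combination of the numbers $g(\xi+2\pi j/m)$. Since the shift by $2\pi/m$ preserves $G$, we obtain
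\[
|s|\le1\ \text{ on }G,\qquad s(\xi_0)=g(\xi_0).
\]
The degree of $wg$ is less than $2m$, so \eqref{eqn:fold} leaves only the frequencies $0$ and $\pm m$:
\[
s(\xi)=A+B\cos(m\xi-\theta)\qquad\text{with }A,B,\theta\in\R .
\]
After adding $\pi$ to $\theta$ if necessary, we have $AB\ge0$. Because $mG=\frac\pi k\Z$, some $\xi\in G$ satisfies $|m\xi-\theta|\le\frac{\pi}{2k}$. At this point,
\[
1\ge|s(\xi)|\ge\big(|A|+|B|\big)\cos\frac{\pi}{2k}\ge|g(\xi_0)|\cos\frac{\pi}{2k}.
\]
Finally, $a=\frac{\pi}{2k}\le\frac\pi4$ satisfies $\frac1{\cos a}-1\le\sqrt2\,(1-\cos a)\le\frac{a^2}{\sqrt2}\le\frac{2}{k^2}$.

\paragraph{The Case $k=1$}
Here $m<2p$, and we fold $g^2$. As $g$ is real and even, $e^{\ii m\xi}$ and $e^{-\ii m\xi}$ have the same real coefficient $c$ in $g$, possibly zero. By \eqref{eqn:fold}, $S_{2m}(g^2)$ is a constant plus $4mc^2\cos2m\xi$, so it is largest at $\xi=0$. Hence
\[
g(\xi_0)^2\le S_{2m}(g^2)(\xi_0)\le S_{2m}(g^2)(0)=\sum_{j=0}^{2m-1}g\Big(\frac{j\pi}m\Big)^2\le2m<4p.
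\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:proof:compare}

By (P.1), each of the three quantities
\[
\|\dot{\hat y}_h-\dot y^\star\|_{L^2},\qquad
\operatorname*{ess\,sup}_t\|\hat x_h(t)-x^\star(t)\|_2,\qquad
\big\|\big(\hat y_h(0),\hat y_h(T)\big)-z^\star\big\|_2
\]
is at most $d$; for the last one, note that states are continuous. Since $d\le\epsilon$, (A.3) applies, and $M[\hat x_h]\le M[x^\star]+C_\lambda d^\lambda$. Since $x^\star$ is feasible and $d\le1$, the triangle inequality gives
\[
r(\hat x_h)\le\big\|f[\hat x_h]-f[x^\star]\big\|_{L^2}+\big\|b[\hat x_h]-b[x^\star]\big\|_2
\le d+\sqrt T\,C_\lambda d^\lambda+C_\lambda d^\lambda\le Kd^\lambda .
\]
Now use (P.3), then suitability, then (P.3) again:
\begin{align*}
2\omega\,M[x_h^\star]+\rho^2
&\le2\omega\,J_h(x_h^\star)+C_\ell h^\ell
\le2\omega\,J_h(\hat x_h)+C_\ell h^\ell\\
&\le2\omega\,M[\hat x_h]+r(\hat x_h)^2+2C_\ell h^\ell .
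\end{align*}
Inserting the bounds for $M[\hat x_h]$ and $r(\hat x_h)$ gives \eqref{eqn:compare}. \qed

\section{Conclusions}

The convergence theorem for quadrature penalty methods follows from the comparison \eqref{eqn:compare} and the folding identity \eqref{eqn:fold}, under the hypotheses of \cite{Neu}. The proof also shows that the sampling degree need not be a multiple of the polynomial degree. For any integer $k\ge2$, a sampling degree $m\ge kp$ keeps the violation of the bound constraints within $\Cbox/k^2$, whatever the degree $p$ and the mesh.

\end{document}
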